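# On the regularizing property of weighted average fast block Kaczmarz methods for ill-posed linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted average fast block Kaczmarz (WAFBK) method of Li and Shao selects the rows whose squared distance from the iterate is at least $\theta$ times a weighted average. Its four weights all converge on finite consistent systems and behave alike in experiments. We ask which of them still converge on Hilbert–Schmidt operator equations. For $\theta\in(0,1]$, norm convergence holds on every consistent equation if and only if the weights are the non-uniform ones and $\theta<1$. In that case, with $\gamma=\sqrt{1-\theta}$, the discrepancy principle with a factor above $2/\gamma$ gives a regularization method. Its error at noise level $\delta$ is $O(\delta^{\gamma/(1+\gamma)})$ for solutions in the range of the adjoint. In every other case there is an equation, solved by a singular vector, on which the residual tends to zero while the relative error stays arbitrarily close to one. Even the convergent method is not order optimal under the discrepancy principle. Its worst-case Hölder exponent falls short of $1/2$ by an amount between constant multiples of $\theta/\log(2/\theta)$ and $\theta$.

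**Keywords:** Ill-posed systems, Weighted average, Block Kaczmarz method, Discrepancy principle, Norm convergence

## 1 Introduction

Many large linear systems, notably in tomography, discretize an equation of the first kind

$$Ax=b,\qquad (Ax)(s)=\langle a_s,x\rangle,\quad s\in S. \tag{1.1}$$

Here $(S,\mu)$ is a probability space, and the rows $a_s\ne0$ depend measurably on $s$ and lie in a real separable Hilbert space $\mathcal H$. We assume $\|A\|_F^2:=\int\|a_s\|^2d\mu<\infty$ and $b\in\mathcal R(A)\subset L^2(\mu)$. A finite set $S$ with the uniform measure gives a matrix system. Lebesgue measure on $[0,1]$ gives an integral equation with a square integrable kernel.

Strohmer and Vershynin [18] proved that the randomized Kaczmarz method converges linearly, and Bai and Wu [1] introduced a greedy threshold for choosing the row. Chen and Huang [2] used all rows above this threshold in one pseudoinverse-free step, which is the fast deterministic block Kaczmarz (FDBK) method. The fast greedy block Kaczmarz (FGBK) method of Xiao et al. [20] takes a fraction of the largest distance as the threshold. Li and Shao [13] replaced the largest distance by a weighted average, with uniform (U), non-uniform (NU), residual (R) or distance (D) weights. They proved the same convergence factor for NU and R, and found the four variants hard to distinguish numerically.

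These convergence factors involve the smallest nonzero singular value, so they give no information when (1.1) is ill-posed. The four averages, however, make sense for (1.1) without any change. It is therefore natural to ask *which weights make WAFBK a regularization method, and at what cost in accuracy.*

For $\theta=0$ the WAFBK method is the minimal error method, whose use on ill-posed problems was studied in [16, 17]. Landweber iteration has a strong convergence theory under tangential cone conditions [6, 10]. The averaged Kaczmarz method of Li and Haltmeier [12] and the block coordinate method of Jin and Liu [8] also treat ill-posed problems, with blocks fixed in advance. In greedy approximation, Jones [9] proved norm convergence of projections onto the farthest hyperplane. DeVore and Temlyakov [3] obtained rates, and Temlyakov [19] treated weak selection. We know of no result for (1.1) that covers thresholds formed by weighted averages.

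In this paper we prove the following.

- WAFBK_NU with $\theta<1$ is a regularization method, with an explicit Hölder rate for solutions in $\mathcal R(A^*)$ (Theorem 1).
- Every other choice among the four weights and $\theta\in(0,1]$ fails to converge in norm on some equation, even with exact data (Theorem 2).
- For every $\theta\in(0,1)$, WAFBK_NU with the discrepancy principle can miss the order $\delta^{1/2}$, even when the solution is a singular vector (Theorem 3).

The failure of the residual weights is unexpected. Their threshold always lies between those of WAFBK_NU and FGBK with the same $\theta$, and for $0<\theta<1$ both of those methods converge in norm. Moreover, if the solution is a singular vector, the choice $\theta=0$ finds it in one step.

Two ideas are borrowed. The proof of Theorem 1 compares the growth of a source element with the decay of the error, as in [3, 19]. The errors in Theorem 2 rotate slowly through an orthonormal sequence, as in the examples of Hundal [7] and Kopecká and Paszkiewicz [11]. Those examples use nonlinear convex sets or a freely chosen order of projections, and the divergent greedy expansions in [14] use weakness parameters tending to zero. Here $\theta$ is fixed and the method chooses its own rows. The new ingredient is a system that forces it along a prescribed path.

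Section 2 states the method and proves the positive results. Section 3 constructs the counterexamples, and Section 4 concludes.

We write $x_*$ for the least-norm solution of (1.1), $A^*y=\int y(s)a_s\,d\mu$ for the adjoint, and $\|A\|$ for the operator norm. Integrals are taken with respect to $\mu$. A right singular vector is an eigenvector of $A^*A$ with a positive eigenvalue. It belongs to $\mathcal R((A^*A)^p)$ for every $p>0$.

## 2 The weighted average fast block Kaczmarz method for ill-posed systems

For an iterate $x_k$, let $r_k=b-Ax_k$ and $d_k(s)=r_k(s)/\|a_s\|$. The four thresholds of [13] become

$$\varepsilon_k^{\rm U}=\theta\int d_k^2,\qquad
\varepsilon_k^{\rm NU}=\theta\frac{\|r_k\|^2}{\|A\|_F^2},\qquad
\varepsilon_k^{\rm R}=\theta\frac{\int r_k^2d_k^2}{\int r_k^2},\qquad
\varepsilon_k^{\rm D}=\theta\frac{\int d_k^4}{\int d_k^2}. \tag{2.1}$$

For exact data they are finite, since $|d_k|\le\|x_*-x_k\|$. For unit rows, U coincides with NU and R coincides with D.

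**Method 1** (The WAFBK method). Fix $\theta\in[0,1]$ and one rule in (2.1). Set $x_0=0$. While $r_k\neq0$:

1. Determine $\mathcal I_k=\{s: d_k(s)^2\ge\varepsilon_k\}$.
2. Set $\xi_k=r_k\mathbf 1_{\mathcal I_k}$ and $\alpha_k=\|\xi_k\|^2/\|A^*\xi_k\|^2$.
3. Update $x_{k+1}=x_k+\alpha_kA^*\xi_k$.

For noisy data we replace $b$ by $b^\delta$, where $\nu=b^\delta-b$ satisfies $\|\nu\|\le\delta$. The discrepancy principle stops at the first index $k(\delta)$ with $\|r_k\|\le\tau\delta$. Exact data correspond to $\delta=0$, where $k(0)$ may be infinite. Throughout this section,

$$e_k=x_*-x_k,\qquad E_k=\|e_k\|^2,\qquad \Delta_k=E_k-E_{k+1},\qquad h_k=\Delta_k/E_k .$$

Two lemmas prepare the convergence theorem.

**Lemma 2.1.** Consider WAFBK_NU with $\theta<1$. Let $\gamma=\sqrt{1-\theta}$, $\tau>2/\gamma$, $c_0=1-2/(\gamma\tau)$ and $c_1=2/(c_0\gamma)$. For $k<k(\delta)$ the step is well defined, $\|\xi_k\|\ge\gamma\|r_k\|$, and

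$$\Delta_k=\alpha_k\big(\|\xi_k\|^2-2\langle\xi_k,\nu\rangle\big)\ge c_0\alpha_k\|\xi_k\|^2\ge\frac{c_0\gamma^2\|r_k\|^2}{\|A\|^2}, \tag{2.2}$$

$$\frac1{\|\xi_k\|}\le\frac{c_1}{\|Ae_k\|},\qquad \alpha_k\|\xi_k\|\le\frac{c_1\Delta_k}{\|Ae_k\|}. \tag{2.3}$$

For $\delta=0$, (2.2) holds with $c_0=1$.

*Proof.* Outside $\mathcal I_k$ we have $r_k^2<\varepsilon_k\|a_s\|^2$. Integration gives $\|r_k-\xi_k\|^2\le\theta\|r_k\|^2$. Since $\xi_k\perp r_k-\xi_k$, it follows that $\|\xi_k\|\ge\gamma\|r_k\|>\gamma\tau\delta$.

As $r_k=Ae_k+\nu$, we get $\langle A^*\xi_k,e_k\rangle=\|\xi_k\|^2-\langle\xi_k,\nu\rangle>0$, so the step is defined. Expanding $\|e_k-\alpha_kA^*\xi_k\|^2$ and using $\alpha_k\ge\|A\|^{-2}$ gives (2.2). Finally, $\|Ae_k\|\le2\|r_k\|\le2\|\xi_k\|/\gamma$. Together with $\alpha_k\|\xi_k\|\le\Delta_k/(c_0\|\xi_k\|)$, this gives (2.3). □

**Lemma 2.2.** Suppose $\xi\ne0$, $\langle r,\xi\rangle=\|\xi\|^2$ and $\|\xi\|\ge\gamma\|r\|$. Let $Py=\langle r,y\rangle\xi/\|\xi\|^2$ and $\kappa=(1/\gamma-1)/2$. Then

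$$\|I-hP\|\le(1-h)^{-\kappa},\qquad 0\le h<1 .$$

*Proof.* The quadratic form $\langle r,y\rangle\langle\xi,y\rangle$ is at least $\frac12(\langle r,\xi\rangle-\|r\|\|\xi\|)\|y\|^2$. Hence $\langle Py,y\rangle\ge-\kappa\|y\|^2$, and differentiating $\|\exp(-tP)y\|^2$ gives $\|\exp(-tP)\|\le\exp(\kappa t)$ for $t\geq0$. Since $P^2=P$, we have $\exp(-tP)=I-(1-\exp(-t))P$. Take $t=-\ln(1-h)$. □

**Theorem 1.** Let $0\le\theta<1$, $\gamma=\sqrt{1-\theta}$ and $\tau>2/\gamma$. On every system (1.1), the WAFBK_NU method has the following properties.

(1) For exact data, $x_k\to x_*$ in norm. For $\delta>0$ the index $k(\delta)$ is finite, and $x_{k(\delta)}\to x_*$ as $\delta\to0$, uniformly over the admissible data $b^\delta$.

(2) If $x_*=A^*y\neq0$ and $\delta>0$, then, with $C$ depending only on $\theta$ and $\tau$,

$$\frac{\|x_{k(\delta)}-x_*\|}{\|x_*\|}\le\left(\frac{C\|y\|\,\delta}{\|x_*\|^2}\right)^{\gamma/(1+\gamma)} .$$

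(3) If $x_*=A^*y\neq0$ and the data are exact, then

$$\frac{\|x_k-x_*\|^2}{\|x_*\|^2}\le\left(1+\frac{\gamma\|x_*\|^2}{\|A\|^2\|y\|^2}\,k\right)^{-\gamma}.$$

*Proof.* (1) By (2.2), the errors decrease and $\sum_{k<k(\delta)}\|r_k\|^2<\infty$. Thus $k(\delta)$ is finite for $\delta>0$, and the residuals tend to zero for $\delta=0$.

Fix $\eta>0$. Since $x_*\in\overline{\mathcal R(A^*)}$, we can write $x_*=A^*y_0+z$ with $\|z\|\le\eta$. Define

$$y_{j+1}=y_j-\alpha_j\xi_j,\qquad Y_j=\|y_j\|, \tag{2.4}$$

so that $e_j=A^*y_j+z$. Suppose $\|e_k\|\ge2\eta$ for some $k\le k(\delta)$. For $j\le k$ we have $E_j\le Y_j\|Ae_j\|+E_j/2$, that is, $E_j\le2Y_j\|Ae_j\|$. For $j<k$, (2.3) then gives

$$Y_{j+1}\le Y_j(1+2c_1h_j)\le Y_j\,(E_j/E_{j+1})^{2c_1}.$$

Consequently,

$$4\eta^2\le E_k\le2Y_0\big(E_0/4\eta^2\big)^{2c_1}\|Ae_k\| .$$

So $\|e_k\|\ge2\eta$ forces $\|Ae_k\|$ to be at least a positive constant that is independent of $k$, $\delta$ and $b^\delta$. Since $\|Ae_{k(\delta)}\|\le(\tau+1)\delta$, both convergence statements follow.

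(2) Use (2.4) with $y_0=y$ and $z=0$. Then $E_j=\langle y_j,Ae_j\rangle\le Y_j\|Ae_j\|$. Fix $k\le k(\delta)$ with $E_k>0$. For $j<k$, let $P_j$ be the operator of Lemma 2.2 for $(r_j,\xi_j)$. From $\langle r_j,y_j\rangle=E_j+\langle\nu,y_j\rangle$ and the identity in (2.2),

$$y_{j+1}-(I-h_jP_j)y_j=\big(h_j\langle\nu,y_j\rangle-2\alpha_j\langle\xi_j,\nu\rangle\big)\frac{\xi_j}{\|\xi_j\|^2}.$$

By (2.3), $\alpha_j\|\xi_j\|\le c_1h_jY_j$ and $1/\|\xi_j\|\le c_1Y_j/E_j$. With $c_2=c_1(1+2c_1)$, Lemma 2.2 therefore gives

$$Y_{j+1}\le(1-h_j)^{-\kappa}Y_j+c_2\delta h_jY_j^2/E_j .$$

Put $Q_j=Y_jE_j^\kappa$. Multiplying by $E_{j+1}^\kappa=(1-h_j)^\kappa E_j^\kappa$, we obtain

$$Q_{j+1}\le Q_j\big(1+c_2\delta h_jQ_jE_j^{-1-\kappa}\big),
\qquad\text{hence}\qquad
\frac1{Q_{j+1}}\ge\frac1{Q_j}-c_2\delta\,\Delta_jE_j^{-2-\kappa}.$$

Now $\sum_{j<k}\Delta_jE_j^{-2-\kappa}\le\int_{E_k}^\infty t^{-2-\kappa}dt\le E_k^{-1-\kappa}$, and $1/Q_k\le\|Ae_k\|E_k^{-1-\kappa}$. Summation yields

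$$E_k^{1+\kappa}\le\|y\|\,E_0^\kappa\,\big(\|Ae_k\|+c_2\delta\big). \tag{2.5}$$

Since $2+2\kappa=(1+\gamma)/\gamma$, the claim follows with $C=\tau+1+c_2$.

(3) Let $q_k=E_k/E_0$ and $B=E_0/(\|A\|^2\|y\|^2)$. For $\delta=0$, (2.2) and (2.5) give $q_{k+1}\le q_k(1-\gamma^2Bq_k^{1/\gamma})$. Hence $q_{k+1}^{-1/\gamma}\ge q_k^{-1/\gamma}+\gamma B$ as long as $q_{k+1}>0$, which proves (3). □

**Remark 2.1.** The weights entered the proof only through $\|\xi_k\|\ge\gamma\|r_k\|$. For WAFBK_U, the set $\mathcal I_k$ carries at least the fraction $1-\theta$ of $\int d_k^2$. If the row norms are bounded above and away from zero, Theorem 1 therefore holds for WAFBK_U with $\gamma=\sqrt{1-\theta}\,\inf_s\|a_s\|/\sup_s\|a_s\|$.

For comparison, let $D_k=\operatorname{ess\,sup}|d_k|$. The FGBK method with $p=2$ uses $\varepsilon_k=\theta D_k^2$, and the FDBK method uses $\varepsilon_k=\frac12(D_k^2+\|r_k\|^2/\|A\|_F^2)$. The following is a variant of Jones' theorem [9].

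**Proposition 2.1.** For exact data, FDBK and FGBK with $p=2$ and $0<\theta<1$ converge in norm to $x_*$ on every system (1.1).

*Proof.* Both methods select a set of positive measure and satisfy $\varepsilon_k\ge c^2D_k^2$ for a fixed $c>0$. Put $\|y\|_1=\int|y(s)|\,\|a_s\|$. Then

$$\|\xi_k\|^2\ge cD_k\|\xi_k\|_1\ge cD_k\|A^*\xi_k\|.$$

Hence $\Delta_k=\alpha_k\|\xi_k\|^2\ge c^2D_k^2$, and $D_k\to0$.

Suppose $\|e_k\|\ge2\eta>0$ for all $k$, and define $y_k$ as in part (1) above. Then $E_k\le2\|y_k\|_1D_k$, so

$$\|y_{k+1}\|_1\le\|y_k\|_1+\Delta_k/(cD_k)\le\|y_k\|_1(1+2h_k/c).$$

Since $\sum h_k<\infty$, the norms $\|y_k\|_1$ are bounded. This forces $E_k\to0$, a contradiction. □

By the Cauchy–Schwarz inequality, $\varepsilon_k^{\rm NU}\le\varepsilon_k^{\rm R}\le\theta D_k^2$ at any given point. The next section shows that the middle rule does not inherit convergence from the outer two.

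## 3 Counterexamples

### 3.1 Systems with prescribed iterates

We first choose the errors and the residuals, and then recover the operator. Let $(e_n)_{n\ge n_0}$ span a dense subspace of a real Hilbert space $X$. Assume that $w_n=e_n-e_{n+1}$ is nonzero and orthogonal to $e_{n+1}$. Assume also that there are $e_n^*\in X$ with $\langle e_n^*,e_j\rangle$ equal to $1$ for $j=n$ and to $0$ otherwise. Put

$$M(j,n)=\langle w_j,e_n\rangle/\|w_j\|^2,$$

and note that $M(j,j)=1$.

**Lemma 3.1.** Fix $\theta$ and a rule in (2.1). Let $\varrho:S\to(0,1]$ and $d_n:S\to\mathbb R$ be measurable, and put $r_n=\varrho d_n$. Let $\xi_n$ be the truncation of $r_n$ that the rule produces when the row norms are $\varrho$. Suppose that

(a) $\sum_n\|d_n\|_\infty\|e_n^*\|<\infty$;

(b) $\xi_j\ne0$ and $\langle\xi_j,r_n\rangle=\|\xi_j\|^2M(j,n)$ for all $j,n$;

(c) $\langle r_{n_0},r_n\rangle=\lambda\langle e_{n_0},e_n\rangle$ for all $n$ and some $\lambda>0$.

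Then there is a system (1.1) with row norms $\varrho$ for which $x_*=e_{n_0}$ is a right singular vector and, for a constant $c>0$,

$$x_*-x_k=e_{n_0+k},\qquad\|b-Ax_k\|=c\,\|r_{n_0+k}\|,\qquad k\ge0 .$$

*Proof.* Multiplying all $d_n$ by one positive constant changes neither the selected sets nor the validity of the hypotheses. So we may assume that the sum in (a) is at most $1$. Put $v_s=\sum_nd_n(s)e_n^*$. On $S\times\{\pm1\}$, with equal probabilities for the two signs, define

$$a_{s,\pm}=\varrho(s)\Big(v_s,\ \pm\sqrt{1-\|v_s\|^2}\Big)\in X\oplus\mathbb R .$$

These rows have norm $\varrho(s)$, and $Ae_n=r_n$. If a function $y$ does not depend on the sign, then $A^*y\in X$, and $A^*y$ is determined by the numbers $\langle A^*y,e_n\rangle=\langle y,r_n\rangle$.

Thus (c) gives $A^*Ae_{n_0}=\lambda e_{n_0}$. In particular, $e_{n_0}$ is the least-norm solution for $b=r_{n_0}$. Likewise, (b) gives $A^*\xi_j=\|\xi_j\|^2w_j/\|w_j\|^2$. When the error is $e_j$, the step of Method 1 is therefore exactly $w_j$, and the next error is $e_{j+1}$. □

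Both constructions below use $S=[0,1]\times\{\pm1\}^{\mathbb N}$, with Lebesgue measure and independent symmetric signs $\sigma_n$. A *cell* is a subinterval of $[0,1]$ times $\{\pm1\}^{\mathbb N}$. Distinct cells are disjoint. This space is isomorphic to the unit interval, so the examples can be written as integral equations on $L^2(0,1)$.

### 3.2 Failure of norm convergence

**Theorem 2.** Let $0<\eta\le1/2$, and consider one of the following cases:

(1) WAFBK_R or WAFBK_D with $\theta\in(0,1]$;

(2) WAFBK_U with $\theta\in(0,1]$;

(3) WAFBK_NU with $\theta=1$.

There is a system (1.1) whose solution $x_*$ is a right singular vector of norm one and for which, with exact data,

$$\|x_k-x_*\|\ge1-\eta\quad\text{for all }k,\qquad\|b-Ax_k\|=O\big(\exp(-k^2/2)\big).$$

The rows have norm one in cases (1) and (3), and norm at most one in case (2).

Exact data are admissible at every noise level. Hence no stopping rule turns these methods into regularization methods.

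*Proof.* Let $i_0$ be a large integer and $n_0=i_0^3$. Split the times $n\ge n_0$ into blocks $B_i=\{n:i^3\le n<(i+1)^3\}$. Call two distinct times *neighbors* if their blocks are equal or adjacent. A time $n$ has $O(n^{2/3})$ neighbors, all within distance $O(n^{2/3})$. All asymptotic estimates below refer to $n\to\infty$ and are uniform in $i_0$. Taking $i_0$ large therefore makes the required inequalities valid for all $n\ge n_0$.

*Step 1: the errors.* Let all vectors $f_i$, $g_n$ be orthonormal. For $n\in B_i$ put

$$\phi_n=\frac{\pi(n-i^3)}{2|B_i|},\qquad z_n=\frac{\cos\phi_n\,f_i+\sin\phi_n\,f_{i+1}+g_n/n}{\sqrt{1+n^{-2}}} .$$

Define $e_{n_0}=z_{n_0}$ and $e_{n+1}=\langle e_n,z_{n+1}\rangle z_{n+1}$, so that $w_n\perp e_{n+1}$. Let $X$ be the closed span of the $e_n$. We have $\langle z_n,z_{n+1}\rangle=1-O(n^{-4/3})$, also at the ends of blocks. Hence

$$1-\eta\le\|e_n\|\le1\quad\text{for all }n.$$

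Only $e_n$ has a component along $g_n$, and this component is at least $1/(3n)$. Thus $\|w_n\|\ge1/(3n)$. Projecting $g_n/\langle g_n,e_n\rangle$ onto $X$ gives $e_n^*$ with $\|e_n^*\|\le3n$. For $j\in B_i$, the vector $w_j$ lies in the span of $f_i,f_{i+1},g_j,g_{j+1}$. It follows that

$$|M(j,n)|\le3j,\qquad M(j,n)=0\ \text{ if $j\ne n$ are not neighbors.} \tag{3.1}$$

*Step 2: two opposite orders.* We list the times in two ways, numbering the positions from $n_0$.

- In the first list, $B_i$ has key $i+2$ for even $i$ and key $i$ for odd $i$. Blocks appear by increasing key, and each block is listed in decreasing order. Let $p(n)$ be the position of $n$.
- In the second list, $B_i$ has key $i$ for even $i$ and key $i+2$ for odd $i$. Blocks appear by increasing key, and each block is listed in increasing order. Let $p'(n)$ be the position of $n$.

Of two adjacent blocks, the odd one comes first in the first list and the even one comes first in the second. So *any two neighbors appear in opposite orders in the two lists*. Both $p(n)$ and $p'(n)$ equal $n+O(n^{2/3})$. Define

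$$t_n=\exp(-p(n)^2),\qquad u_n=\exp\big(-\tfrac32p'(n)^2\big),\qquad N=N_n=\exp(n^2).$$

The number $t_n$ will set the threshold at time $n$, and $u_n$ will be $\|\xi_n\|$. If $j=n$ or $j$ is a neighbor of $n$, then

$$t_j=N^{-1+o(1)},\qquad u_j=N^{-3/2+o(1)}. \tag{3.2}$$

If $j,n$ are neighbors with $t_j>t_n$, then

$$t_n/t_j\le\exp(-\max\{j,n\}),\qquad u_j/u_n\le\exp(-\max\{j,n\}). \tag{3.3}$$

*Step 3: the residuals.* On each cell we prescribe constant values of $d_n$ at one or two times $n$. Wherever $d_n$ is not prescribed, we set

$$d_n=t_n\sigma_n .$$

Each prescribed value will have modulus either equal to $t_n$ or at least $2t_n$. In the latter case we call the cell *large at time $n$*. We take $\varrho=1$ unless stated otherwise.

For each pair of neighbors, labeled so that $t_j>t_n$, we introduce two cells. The sign and the length of each cell are chosen to give the stated integral over it. A cell whose integral should be zero is omitted.

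- *Type I:* $d_j=2t_j$, $\ d_n=\pm2t_ju_n/u_j$, and $\int d_jd_n=u_j^2M(j,n)$. This cell is large at both times.
- *Type II:* $d_j=\pm t_j$, $\ d_n=2t_n$, and $\int d_jd_n=u_n^2M(n,j)-u_j^2M(j,n)$. This cell is large at time $n$ only.

On the first cell,

$$\frac{\int d_j^2}{u_j^2}=\frac{\int d_n^2}{u_n^2}=|M(j,n)|\frac{u_j}{u_n}.$$

On the second cell,

$$\frac{\int d_n^2}{u_n^2}\le2\big(|M(n,j)|+|M(j,n)|\big)\frac{t_n}{t_j}.$$

Now fix any time $n$. By (3.1) and (3.3), each cell of type I or II that is large at $n$ contributes $O(n\exp(-n))u_n^2$ to $\int d_n^2$. There are $O(n^{2/3})$ such cells, so their total contribution is $u_n^2-G_n$ with $u_n^2/2\le G_n\le u_n^2$. Their total length is at most $u_n^2/t_n^2=N^{-1+o(1)}$. On these cells, $|d_n|\le N^{-1+o(1)}$.

Next we add a cell $F_n$ on which only $d_n=T_n>0$ is prescribed and $\int_{F_n}r_n^2=G_n$. Its parameters depend on the case.

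- Case (1): $T_n^2=2t_n^4/(\theta G_n)$, and the length is $G_n/T_n^2$.
- Case (2): $T_n^2=2Nt_n^2/\theta$, the length is $1/N$, and $\varrho^2=\theta G_n/(2t_n^2)<1$ on $F_n$.
- Case (3): $T_n=2t_n$, and the length is $G_n/T_n^2$.

By (3.2), in every case $2t_n\le T_n\le N^{-1/2+o(1)}$, and the length is at most $N^{-1+o(1)}$. The cells that are large at $n$ now carry exactly $u_n^2$ of $\int r_n^2$, and elsewhere $|d_n|=t_n$. In particular,

$$\|r_n\|^2\le t_n^2+u_n^2\le2t_n^2. \tag{3.4}$$

Finally, put $\lambda=\|r_{n_0}\|^2$. For each neighbor $n$ of $n_0$, let $C_n$ be the integral of $d_{n_0}d_n$ over the two cells of this pair, so that $|C_n|\le N^{-3+o(1)}$. We add one more cell.

- *Type III:* $d_{n_0}=t_{n_0}$, $\ d_n=\pm t_n$, and $\int d_{n_0}d_n=\lambda\langle e_{n_0},e_n\rangle-C_n$.

These cells change none of the functions $|d_n|$, so they do not change $\lambda$. The product $\langle e_{n_0},e_n\rangle$ vanishes unless $n\in B_{i_0}$. In that block $n_0$ is listed last by $p$, so $t_{n_0}/t_n\le\exp(-n)$. By (3.4), the type III cell has length at most $2\exp(-n)+N^{-1+o(1)}$.

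The sum of all lengths is thus less than one for large $i_0$, and the cells fit disjointly into $[0,1]$.

*Step 4: the selected sets.* We claim that $t_n^2<\varepsilon_n\le4t_n^2$.

In case (1), the cells of types I and II that are large at $n$ contribute at most $N^{-5+o(1)}=o(t_n^4)$ to $\int d_n^4$. Hence

$$\int d_n^2=(1+o(1))t_n^2,\qquad\int d_n^4=(1+o(1))t_n^4+G_nT_n^2=(1+2/\theta+o(1))t_n^4,$$

and $\varepsilon_n=(\theta+2+o(1))t_n^2$.

In case (2), $\int d_n^2=(1+2/\theta+o(1))t_n^2$, which again gives $\varepsilon_n=(\theta+2+o(1))t_n^2$.

In case (3), $\varepsilon_n=\int d_n^2$ lies in $(t_n^2,\,t_n^2+u_n^2]$.

This proves the claim. Therefore the selected set at time $n$ is exactly the union of the cells that are large at $n$, and $\|\xi_n\|=u_n$.

*Step 5: verification of Lemma 3.1.* For $j\ne n$, independence of the signs shows that only cells on which both $d_j$ and $d_n$ are prescribed contribute to $\langle\xi_j,r_n\rangle$ or $\langle r_j,r_n\rangle$.

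Let $j,n$ be neighbors with $t_j>t_n$. Of the cells belonging to this pair, only type I is selected at time $j$, while types I and II are selected at time $n$. Thus

$$\langle\xi_j,r_n\rangle=u_j^2M(j,n),\qquad\langle\xi_n,r_j\rangle=u_n^2M(n,j).$$

For distinct times that are not neighbors, both sides of (b) vanish by (3.1). For $j=n$, (b) follows from $M(j,j)=1$.

Condition (c) holds for neighbors of $n_0$ by the choice of the type III cells. It holds for $n=n_0$ by the choice of $\lambda$, and both sides vanish for all other $n$. Condition (a) follows from $\|d_n\|_\infty\le N^{-1/2+o(1)}$ and $\|e_n^*\|\le3n$. Lemma 3.1, Step 1 and (3.4) complete the proof. □

### 3.3 Effect of the parameter θ on the rate

For $x_*\in\mathcal R(A^*)$ the optimal order of the error is $\delta^{1/2}$. For smoother solutions, Landweber iteration with the discrepancy principle attains exponents arbitrarily close to one [4]. Theorem 1 gives the exponent $1/2$ only for $\theta=0$. We now show that a loss is unavoidable, whatever the smoothness of the solution.

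**Theorem 3.** Let $0<\theta<1$, $L=\lceil16/\theta\rceil$ and

$$\beta=\frac12-\frac1{2+2(L+1)\log_2L}.$$

There is a system (1.1) with unit rows, whose solution is a right singular vector, such that WAFBK_NU with exact data satisfies

$$c\,\|b-Ax_k\|^\beta\le\|x_k-x_*\|\le C\,\|b-Ax_k\|^\beta,\qquad k\geq0,$$

for some constants $c,C>0$. For every $\tau>0$, the discrepancy principle applied to $b^\delta=b$ gives $\|x_{k(\delta)}-x_*\|\ge c'\delta^\beta$ for some $c'>0$ and all sufficiently small $\delta$.

*Proof.* Put $q=1/L$ and $\zeta=2^{-1/(L+1)}q$, so that $\zeta^\beta=q^{1/2}$. We take $\varrho=1$, so $d_n=r_n$ and the threshold is $\theta\|r_n\|^2$.

*Step 1: the errors for $n\ge1$.* Let $g(0)=1$ and $g(l)=\max\{0,1-(l-1)/L\}$ for $l\ge1$. We prescribe

$$\langle e_j,e_n\rangle=q^{\max\{j,n\}}g(|j-n|),\qquad j,n\ge1 .$$

After normalization to unit diagonal, the off-diagonal row sums are at most $2\sqrt q/(1-\sqrt q)\le2/3$. So such vectors exist, and they have a biorthogonal system with $\|e_n^*\|\le\sqrt3\,q^{-n/2}$.

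We have $\|e_n\|^2=q^n$, $w_n\perp e_{n+1}$ and $\|w_n\|^2=(1-q)q^n$. Direct calculation gives $M(j,j+1)=0$ and

$$M(j,j+l)=-\frac{q^l}{L-1}\quad(2\le l\le L+1),\qquad0\le M(j,j-l)\le\frac L{L-1}\quad(1\le l\le L).$$

All other off-diagonal values vanish. Since $(q/\zeta)^{L+1}=2$ and $\zeta\le1/L$, it follows that

$$|M(j,n)|\,\zeta^j\le\frac{2\zeta^n}{L-1}\qquad(j\ne n). \tag{3.5}$$

*Step 2: the residuals for $n\ge1$.* Divide $S$ into $J=2L+4$ cells of equal length. Index $2L+2$ of them by the residues modulo $2L+2$. For $j\ge1$, let $\varphi_j$ equal $\sqrt J\,\sigma_j$ on the cell of $j$ and zero elsewhere. Let $\chi$ and $\psi$ be $\sqrt J$ times the indicators of the two remaining cells. All these functions are orthonormal. Define

$$\tilde r_n=\sum_{j\ge1}M(j,n)\zeta^j\varphi_j,\qquad r_n=\tilde r_n+b_n\chi,\qquad b_n=\frac{\langle e_1,e_n\rangle-\langle\tilde r_1,\tilde r_n\rangle}{z}.$$

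Only finitely many $b_n$ are nonzero. We fix $z>0$ so large that $|b_n|\le2\zeta^n/(L-1)$ for all $n$.

The sum defining $\tilde r_n$ involves only $n-L-1\le j\le n+L$, so its terms have disjoint supports. Outside the cell of $\varphi_n$, (3.5) and $L\ge16$ give

$$r_n^2\le\frac{4J}{(L-1)^2}\zeta^{2n}<\frac{16}L\zeta^{2n}\le\theta\zeta^{2n}.$$

On that cell, $r_n^2=J\zeta^{2n}$. Hence $\zeta^{2n}\le\|r_n\|^2\le2\zeta^{2n}$, and exactly that cell is selected. Thus $\xi_n=\zeta^n\varphi_n$, and (b) holds for $j,n\ge1$.

*Step 3: the initial step.* Put $r_0=\tilde r_1+z\chi+Z\psi$, where $Z^2>q$ and $\theta Z^2>\|\tilde r_1+z\chi\|_\infty^2$. Then $Z^2\le\|r_0\|^2\le2Z^2$ and $\xi_0=Z\psi$. Let $f$ be a unit vector orthogonal to all $e_n$ with $n\geq1$, and set

$$e_0=e_1+\Lambda f,\qquad\Lambda=\sqrt{\|r_0\|^2-q}.$$

The biorthogonal system extends by taking $e_0^*=f/\Lambda$ and replacing $e_1^*$ with $e_1^*-f/\Lambda$.

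For $j,n\ge1$ we have $M(0,n)=0=\langle\xi_0,r_n\rangle$, as well as $M(j,0)=M(j,1)$ and $\langle\xi_j,r_0\rangle=\langle\xi_j,r_1\rangle$. So (b) holds at all times. The choices of $b_n$ and $\Lambda$ give (c) with $\lambda=1$. Condition (a) holds because $\|r_n\|_\infty\|e_n^*\|=O(q^{n/2})$.

By Lemma 3.1, for $k\ge1$ the error has norm $q^{k/2}=\zeta^{\beta k}$, and the residual norm lies between two constant multiples of $\zeta^k$. This proves the first claim. For small $\delta$, the residual at step $k(\delta)-1$ exceeds $\tau\delta$. Hence $\zeta^{k(\delta)}$ is at least a constant multiple of $\delta$, which proves the second. □

Fix $\tau>2/\gamma$. Let $\beta_*(\theta)$ be the supremum of the exponents $\beta'$ such that WAFBK_NU with the discrepancy principle has error $O(\delta^{\beta'})$ on every system with $x_*\in\mathcal R(A^*)$. Theorems 1 and 3 give

$$\frac1{2+2(L+1)\log_2L}\le\frac12-\beta_*(\theta)\le\frac{\theta}{2(1+\sqrt{1-\theta})^2},\qquad0<\theta<1. \tag{3.6}$$

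The same bounds hold if only singular vectors are admitted as solutions.

**Remark 3.1.** The examples have finite counterparts. The proof of Lemma 3.1 also applies to a finite initial segment of times. For the NU and R examples it then produces finitely many distinct rows. Multiplying each row by the square root of its measure gives an ordinary matrix with the same iterates. For instance, for every $\theta\in(0,1]$ and $\eta>0$ there is a finite system, solved by a singular vector, on which WAFBK_R reaches a relative residual below $\eta$ while its relative error is at least $1-\eta$. This is consistent with [13], whose convergence factors depend on the matrix.

## 4 Conclusions

The four weights of the WAFBK method are not interchangeable on ill-posed systems. For $\theta\in(0,1]$, only the non-uniform weights with $\theta<1$ converge in norm on every Hilbert–Schmidt equation, and they give a regularization method under the discrepancy principle. The residual and distance weights can fail even for unit rows, although FDBK and FGBK with $p=2$ and $0<\theta<1$ always converge. For the non-uniform weights, every positive $\theta$ also destroys order optimality under the discrepancy principle.

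These are worst-case statements, and we make no claim about any particular kernel from applications. The exact value of $\beta_*(\theta)$ is not determined here. As $\theta\to0$, the two sides of (3.6) differ by a factor of order $\log(1/\theta)$.
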